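# Profit Maximization for Viral Marketing: The Optimal Approximation Ratio after Iterative Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The profit of a viral marketing campaign is the benefit of the influence it spreads minus the cost of its seeds. Tang, Tang and Yuan proved that iterative pruning followed by double greedy is a 1/2-approximation whenever the two sets returned by pruning have non-negative total profit. We characterize the best possible ratio under the same condition for live-edge diffusion models, a class that includes the Independent Cascade and Linear Threshold models. There is a constant $\alpha^*$ such that ratio $\alpha^*-\epsilon$ is achievable in polynomial time with profit queries alone, while ratio $\alpha^*+\epsilon$ is NP-hard under the Unique Games Conjecture. We prove $2/3\le\alpha^*\le\frac98 4^{-1/3}<0.7088$. The lower bound comes from an explicit semidefinite rounding whose probability of missing any set of nodes has a closed form.

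**Index Terms**—Viral marketing, profit maximization, semidefinite programming, hardness of approximation

## 1 Introduction

A company that advertises through an online social network pays some users to become seeds, and earns a benefit from every user whom the resulting cascade reaches. Its profit $\phi$ is a submodular function of the seed set. Unlike influence spread, profit can decrease when a seed is added, and it can be negative.

Tang, Tang and Yuan [26] gave a pruning procedure that traps every optimal seed set between two sets $A^*\subseteq B^*$. Their main guarantee (Theorem 2 and Corollary 1 there) is that randomized double greedy [6], started from these sets, is a 1/2-approximation provided that

$$\phi(A^*)+\phi(B^*)\ge0.\tag{1}$$

For arbitrary submodular functions, beating 1/2 requires exponentially many queries [12]. The standard diffusion models have more structure, however: a seed set activates the union of what its members activate. We determine how much this structure is worth.

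Our contributions are the following.

- We give an explicit $(2/3-\epsilon)$-approximation under (1). Like double greedy, it needs only values of $\phi$ (Theorem 1).
- We define a constant $\alpha^*\ge2/3$ and give a polynomial-time $(\alpha^*-\epsilon)$-approximation under (1) (Theorem 2).
- We show that ratio $\alpha^*+\epsilon$ is NP-hard under the Unique Games Conjecture (UGC), even for the Independent Cascade model (Theorem 3).
- We prove $\alpha^*<0.7088$ (Theorem 4). We do not obtain a closed form for $\alpha^*$.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 presents the algorithms, Section 5 proves the upper bounds, and Section 6 concludes.

## 2 Related Work

*Profit Maximization.* Kempe et al. [17] introduced the live-edge view of diffusion, and Borgs et al. [5] introduced reverse reachable sets. Lu and Lakshmanan [19] studied greedy seed selection for profit. For a monotone submodular benefit $\beta$, a modular cost $c$ and an optimal set $S^*$, one can obtain profit essentially $(1-1/e)\beta(S^*)-c(S^*)$ [15], [25], and also $\phi(S^*)-c(S^*)\ln(\beta(S^*)/c(S^*))$ [10], [16]. Both bounds are below $\phi(S^*)/3$ when the cost is half the benefit, which (1) allows. Chen and Kuhnle [8] give ratios that depend on curvature. To our knowledge, 1/2 is the best published constant under (1).

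*Unconstrained Submodular Maximization.* The ratio 1/2 of Buchbinder et al. [6] matches the query lower bound of Feige et al. [12]. Bodek and Feldman [4] and Qi [21] treat sums of submodular and linear functions. Filmus et al. [13] separate coverage functions from general submodular functions under a cardinality constraint.

*Semidefinite Rounding.* Adding the total cost to the profit gives an instance of facility location or MAX-SAT, for which ratios 0.828 [1] and 5/6 [9] are known. Such ratios do not survive the removal of the shift. Our rounding follows Goemans and Williamson [14] and the RPR² method of Feige and Langberg [11], in which a Gaussian projection is followed by independent coin flips. The idea of keeping marginals affine in the fractional solution comes from [2], [24]. Our additions are the relaxation, the rounding function and its analysis for sets of every size. Theorems 2 and 3 reduce to the general results of Raghavendra [22] and Raghavendra and Steurer [23]. Theorem 4 uses pairwise independence in the manner of Austrin and Mossel [3].

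## 3 Problem Formulation

### 3.1 Preliminaries

Each node $v$ of a network with node set $V$ has a benefit $b(v)\ge0$ and a cost $c(v)\ge0$. In a random outcome $\omega$ of the diffusion, a seed set $S$ activates a set $V_\omega(S)$. We assume throughout that

$$V_\omega(S)=\bigcup_{u\in S}V_\omega(\{u\}).\tag{2}$$

This is the hypothesis of [26, Proposition 7]. It holds for the Independent Cascade (IC), Linear Threshold and triggering models [17]. The profit is

$$\phi(S)=\mathbb E\Big[\sum_{v\in V_\omega(S)}b(v)\Big]-\sum_{v\in S}c(v).$$

We write $\phi(v\mid S)=\phi(S\cup\{v\})-\phi(S)$. As in the analysis of [26], values of $\phi$ are supplied by an oracle.

Iterative pruning starts from $A_0=\emptyset$ and $B_0=V$, and repeats

$$A_{t+1}=\{v:\phi(v\mid B_t\setminus\{v\})>0\},\qquad B_{t+1}=\{v:\phi(v\mid A_t)\ge0\}$$

until it reaches a fixed point $(A^*,B^*)$. By [26, Theorem 2], the intervals $[A_t,B_t]$ are nested and contain every maximizer, and $\phi(A_t)$ and $\phi(B_t)$ are non-decreasing. In particular $\phi(A^*)\ge0$. Table 1 lists the derived quantities that we use.

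**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $\phi^*$ | $\max_S\phi(S)$ |
| $\bar\phi$ | $(\phi(A^*)+\phi(B^*))/2$ |
| $\Delta$ | $\phi^*-\bar\phi$ |
| $U$ | the undecided nodes $B^*\setminus A^*$ |
| $\psi(S)$ | $\phi(A^*\cup S)$ for $S\subseteq U$ |

In this notation, the bound for double greedy in [26] is $\bar\phi+\Delta/2$, and (1) says that $\bar\phi\ge0$.

### 3.2 The Pruned Problem

After pruning, the profit is a coverage function minus a cost, and both have total weight $O(\Delta)$.

**Proposition 1.** *There are weights $w_e\ge0$ on the sets $e\subseteq U$ with $|e|\ge2$, and net costs $\gamma_v\ge0$, such that*

$$\psi(S)=\phi(A^*)+\sum_e w_e\mathbf 1[S\cap e\ne\emptyset]-\gamma(S).\tag{3}$$

*The total $W=\sum_ew_e$ satisfies $W\le4\Delta$, and $\gamma(U)\le6\Delta$. For fixed $K$, the values $\gamma_v$, $W$, and $w_e$ for $|e|\le K$ can be computed with $O(|U|^K)$ queries.*

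**Proof.** By (2), a node $v$ is activated exactly when the seed set meets $R=\{u:v\in V_\omega(\{u\})\}$. The sets $R$ that meet $A^*$ contribute a constant to $\psi$. Group the others by $e=R\cap U$, and merge the singletons into the costs. This gives (3). Since $|e|\ge2$, we have $\gamma_v=-\phi(v\mid B^*\setminus\{v\})$, which is non-negative because $v\notin A^*$.

We have $\bar\phi=\psi(\emptyset)+W/2-\gamma(U)/2$. A uniformly random subset of $U$ meets each $e$ with probability at least 3/4, so $\phi^*\ge\bar\phi+W/4$. Hence $W\le4\Delta$ and $\gamma(U)=W+2(\psi(\emptyset)-\bar\phi)\le6\Delta$.

Finally, $\sum_{e\subseteq S}w_e=\psi(U)-\psi(U\setminus S)+\gamma(S)$. Taking $S=U$ gives $W$. Möbius inversion over $|S|\le K$ gives the weights of the small sets, as in [7]. □

Let $\psi_K$ be (3) with the indicator replaced by 1 whenever $|e|>K$. Then $\psi_K\ge\psi$, and Proposition 1 lets us write $\psi_K$ down explicitly.

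**Proposition 2.** *Let $0<\delta<1/10$ and $K=\lceil\delta^{-1}\ln\delta^{-1}\rceil$. Let $S_\delta$ contain each node of $U$ independently with probability $\delta$. Then $\mathbb E[\psi(S\cup S_\delta)]\ge\psi_K(S)-10\delta\Delta$ for every $S\subseteq U$.*

**Proof.** The added nodes cost at most $\delta\gamma(U)$ in expectation. They miss a set of size above $K$ with probability at most $(1-\delta)^K\le\delta$. The loss is thus at most $\delta(\gamma(U)+W)$. □

## 4 Seed Selection Algorithms

### 4.1 Semidefinite Relaxation and Rounding

The relaxation has a vector $x\in[0,1]^U$, a symmetric matrix $Q$, and a symmetric matrix $M_e$ indexed by $e$ for each set with $2\le|e|\le K$. Write $x_e$ and $Q_e$ for restrictions to $e$, and put $z_e=\operatorname{tr}M_e$. The program is

$$\begin{aligned}\max\quad&\psi_K(\emptyset)+\sum_{|e|\le K}w_ez_e-\sum_i\gamma_ix_i\\ \text{s.t.}\quad&Q\succeq xx^\top,\quad Q_{ii}=x_i,\\&0\preceq M_e\preceq\operatorname{diag}(x_e),\quad M_e\preceq Q_e,\quad\max_{i\in e}x_i\le z_e\le1.\end{aligned}\tag{4}$$

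A set $S$ with indicator vector $x$ gives a feasible point of value $\psi_K(S)$. Take $Q=xx^\top$ and $M_e=x_ex_e^\top/|S\cap e|$, with $M_e=0$ if $S\cap e=\emptyset$.

The rounding uses the following functions of $x\in[0,1]$ and $t\in[0,1)$:

$$d(x)=\frac{1+10x}{6.5},\qquad r(x)=\frac{x}{d(x)},\qquad a(x)=x\,r(x)=0.65x-0.1r(x),$$

$$\ell(x)=-\ln(1-r(x)),\qquad F(t)=\ln(1-t)+\frac{2.3\,t}{1-t},$$

$$L(x)=-2\ln\frac{5-4x}{6},\qquad h(x)=L(x)-\ell(x)-F(a(x)).$$

The functions $a$, $F$ and $L$ are increasing and convex. A subscript $i$ denotes evaluation at $x_i$. Note that $d_i-x_i>0$.

**Algorithm 1.** GaussianSeed$(\phi,\epsilon)$

1. Compute $A^*$ and $B^*$ by iterative pruning.
2. Set $\delta=\epsilon/11$ and compute $\psi_K$, with $K$ as in Proposition 2.
3. Solve (4) to additive error $\delta(W+\gamma(U))/10\le\delta\Delta$.
4. Draw $\xi\sim\mathcal N(\sqrt{2.3}\,x,\ Q-xx^\top)$.
5. Form $S\subseteq U$ by leaving each $i$ out, independently given $\xi$, with probability $\exp\big(-\frac{h_i}{2}-\frac{\xi_i^2}{2(d_i-x_i)}\big)$.
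6. Return $A^*\cup S\cup S_\delta$.

Step 5 requires $h\ge0$. We prove this together with the other one-variable inequalities that we need.

Let $t_0=1-4.6/(1+\sqrt{83.8})\approx0.547$, so that $F'(t_0)=9$. Let $\hat F$ agree with $F$ on $[0,t_0]$ and continue linearly with slope 9. Then $\hat F\le F$, $0<\hat F'\le\min\{9,F'\}$, and

$$9t-\hat F(t)\le9t_0-F(t_0)<2.938.$$

**Proposition 3.** *For $x\in[0,1]$:*

(a) *$h+\ell\ge L(0)+x$ if $x\le0.16$;*

(b) *$h+\ell\ge0.07+6.4x-9a=0.07+0.55x+0.9r$;*

(c) *$L\le0.122+6.4x+\hat F(a)-9a$ if $x\ge0.16$;*

(d) *$h\ge0$ and $h+0.13r\ge0.052$.*

**Proof.** (a) Convexity gives $L(x)\ge L(0)+1.6x$. The function $F\circ a$ is convex, vanishes at 0, and is below $0.096$ at $0.16$. So $F(a(x))\le0.6x$ on $[0,0.16]$.

(b) Put $g=L-F(a)+9a-6.4x$. We must show $g\ge0.07$. On $[0,0.16]$, part (a) gives $g\ge L(0)+0.45x-0.9r$. This bound decreases, since $r'>0.96$ there, and it exceeds $0.076$ at $0.16$.

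On the rest of the interval we use

$$g''=L''+(9-F'(a))a''-q,\qquad q=F''(a)(a')^2.$$

Here $L''=2/(1.25-x)^2$ and $q$ are increasing, while $a''=13/(1+10x)^3$ is positive and decreasing. Thus on $[x_j,x_{j+1}]$,

$$g''\le L''(x_{j+1})+9a''(x_j)-q(x_j)\le C_j,$$

with $x_j$ and $C_j$ as in Table 2. Consequently

$$g\ge\min\{g(x_j),g(x_{j+1})\}-C_j(x_{j+1}-x_j)^2/8$$

on that interval. The last column of the table proves (b).

**TABLE 2. Values of $g$, accurate to within $10^{-4}$**

| $x_j$ | $g(x_j)$ | $C_j$ | lower bound on $[x_j,x_{j+1}]$ |
|---|---|---|---|
| 0.16 | 0.0995 | 7.2 | 0.084 |
| 0.2 | 0.0858 | 4.8 | 0.075 |
| 0.25 | 0.0769 | 3.1 | 0.072 |
| 0.3 | 0.0739 | 2.4 | 0.070 |
| 0.4 | 0.0771 | 1.6 | 0.075 |
| 0.5 | 0.0854 | 1.4 | 0.083 |
| 0.6 | 0.0930 | 1.6 | 0.090 |
| 0.7 | 0.0960 | 2.7 | 0.087 |
| 0.8 | 0.0914 | 5.8 | 0.071 |
| 0.9 | 0.0792 | 6.3 | 0.071 |
| 0.95 | 0.0733 | 6.6 | 0.071 |
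| 0.975 | 0.0721 | 9.6 | 0.071 |
| 1 | 0.0733 | | |

(c) On $[0.16,0.9]$ we have $a<t_0$, so the claim reads $g\le0.122$. There $g''\ge-q(0.9)>-17$ and the grid steps are at most 0.1, so $g\le0.0996+17/800<0.122$. On $[0.9,1]$ it suffices that $L(x)-6.4x+2.938\le0.122$. The left side is convex, and its endpoint values are below $0.089$ and $0.1216$.

(d) On $[0,0.16]$ we have $\ell'>1.6$ and $r\ge2.5x$. By (a), the two expressions in (d) are at least $L(0)+x-\ell$ and $L(0)+1.325x-\ell$. Both bounds decrease, and at $0.16$ they exceed $0.013$ and $0.065$.

For $x\ge0.16$ we have $r\ge0.4$, so only $h\ge0$ needs proof. Substituting $x=2r/(13-20r)$ in (b) gives

$$h\ge f(r):=0.07+\frac{1.1r}{13-20r}+0.9r+\ln(1-r).$$

On $[0.4,0.65)$ we have $13-20r\le\min\{5,9(1-r)\}$, so $f''=572(13-20r)^{-3}-(1-r)^{-2}>0$. Also $f(0.45)>0.0009$ and $-0.025<f'(0.45)<0<f'(0.46)$. Hence $\min f>0.0009-0.00025>0$. □

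### 4.2 Analysis of the Rounding

We will show that the set $S$ of Step 5 meets $e$ with probability at least $\frac16+\frac23z_e$, whatever the size of $e$. Fix $e$ and drop it as a subscript on $x$, $Q$, $M$ and $z$. Put

$$X=\operatorname{diag}(x_i),\qquad D=\operatorname{diag}(d_i),\qquad\Sigma=D-X,\qquad N=\Sigma+Q,\qquad t=x^\top N^{-1}x.$$

Since $N-xx^\top\succ0$, we have $0\le t<1$.

**Proposition 4.** *For every non-empty $e\subseteq U$,*

$$-2\ln\Pr[S\cap e=\emptyset]=\sum_{i\in e}h_i+\ln\frac{\det N}{\det\Sigma}+F(t).\tag{5}$$

*In particular, $\Pr[i\in S]=\frac16+\frac23x_i$.*

**Proof.** For $\xi\sim\mathcal N(\mu,C)$, Gaussian integration gives

$$-2\ln\mathbb E\big[e^{-\xi^\top\Sigma^{-1}\xi/2}\big]=\ln\frac{\det(\Sigma+C)}{\det\Sigma}+\mu^\top(\Sigma+C)^{-1}\mu.$$

Here $\Sigma+C=N-xx^\top$. Its determinant is $(1-t)\det N$, and $x^\top(N-xx^\top)^{-1}x=t/(1-t)$. This proves (5). For $e=\{i\}$, the right side is $h_i+\ell_i+F(a_i)=L(x_i)$. □

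Assume for now that $z>0$. We reduce (5) to a few scalars. Let $\tau_i=M_{ii}/x_i\in[0,1]$, with $\tau_i=0$ if $x_i=0$. Thus $\sum_i\tau_ix_i=z$. One may view $\tau_i$ as the part of node $i$ that is needed to cover $e$, and $1-\tau_i$ as its redundant part. Define

$$m=\sum_i\tau_i,\qquad\eta=\sum_i(1-\tau_i)r_i,$$

$$T_0(\nu)=z\,r(z/\nu)=\frac{6.5z^2}{10z+\nu},\qquad T(\nu)=\min_{s\ge1}\Big[\frac{6.5z^2}{10z+\nu s}+\frac{s-1}{10}\Big].$$

**Proposition 5.** *There is a real $n\in[1,m]$ with $\sum_i\tau_ia_i=T_0(n)$. Moreover,*

$$\ln\frac{\det N}{\det\Sigma}\ge\sum_i\tau_i\ell_i+\ln(1+\eta)\qquad\text{and}\qquad t\ge T\big(n(1+\eta)\big).$$

**Proof.** Since $x_i\le z$, we have $m\ge1$ and $\sum_i\tau_ia_i\le z\,r(z)=T_0(1)$. Convexity of $a$ gives $\sum_i\tau_ia_i\ge m\,a(z/m)=T_0(m)$. So $n$ exists.

Write $N=(\Sigma+M)+(Q-M)$. Since $0\prec\Sigma+M\preceq D$ and $Q-M\succeq0$,

$$\det N\ge\det(\Sigma+M)\big(1+\operatorname{tr}D^{-1}(Q-M)\big)=\det(\Sigma+M)(1+\eta).$$

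Next write $M=X^{1/2}\Pi X^{1/2}$ with $0\preceq\Pi\preceq I$ and $\Pi_{ii}=\tau_i$. Then

$$\det(\Sigma+M)/\det\Sigma=\det(I+\Pi^{1/2}X\Sigma^{-1}\Pi^{1/2}).$$

Let $v$ be a unit eigenvector of the matrix on the right, and put $p_i=(\Pi^{1/2}v)_i^2$. Then $\sum_ip_i\le1$, and the eigenvalue is $(1-\sum_ip_i)+\sum_ip_ie^{\ell_i}$. By concavity its logarithm is at least $\sum_ip_i\ell_i$. Summing over an orthonormal eigenbasis gives $\sum_i\tau_i\ell_i$, which proves the first inequality.

For the second, let $\chi=\operatorname{tr}(Q-M)=\sum_i(1-\tau_i)x_i$. Then $N\preceq D+\chi I$. Using $1/d_i=6.5-10r_i$, we get

$$t\ge\sum_i\frac{x_i^2}{d_i+\chi}=\sum_ix_i\rho(r_i),\qquad\rho(r)=\frac r{1+\chi(6.5-10r)}.$$

The function $\rho$ is convex on $[0,0.65]$. We apply Jensen's inequality separately to the weights $\tau_ix_i$ and $(1-\tau_i)x_i$. The first weights total $z$, and their mean of $r_i$ is $r(z/n)$. The second weights total $\chi$, and their mean $\tilde r$ satisfies $\chi(6.5-10\tilde r)=\eta$; in particular $\eta\le6.5\chi$. Therefore, also when $\chi=0$,

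$$t\ge\frac{6.5z^2}{10z+n(1+6.5\chi)}+\frac{6.5\chi-\eta}{10(1+\eta)}.$$

This is the bracket defining $T(n(1+\eta))$, evaluated at $s=(1+6.5\chi)/(1+\eta)\ge1$. □

Redundancy can thus lower $t$, but it raises the determinant. The next proposition shows that the gain outweighs the loss. For $\nu\ge1$ put

$$J(\nu)=\ln\nu+\hat F(T(\nu)),\qquad\theta(\nu)=\frac{z\sqrt{65\nu}}{10z+\nu}\le\theta_1(\nu):=\frac{\sqrt{65\nu}}{10+\nu}.$$

The function $\theta_1$ increases up to its maximum at $\nu=10$, and $\theta_1(7/3)<1$.

**Proposition 6.** *If $\theta\le1$, then $T=T_0$ and $\nu J'\ge1-0.9\theta^2$. If $\theta>1$, then $T_0-T=T_0(1-1/\theta)^2$. The function $J$ is non-decreasing.*

**Proof.** The bracket defining $T$ is convex in $s$, with derivative $(1-\theta^2)/10$ at $s=1$. So $\theta\le1$ gives $T=T_0$ and $-\nu T'=0.1\theta^2$. The first claim follows from $\hat F'\le9$.

If $\theta>1$, then $\nu>7/3$ and the minimum is interior. Its value is

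$$T=T_0(2/\theta-1/\theta^2)=0.65z(1-\zeta^2)-0.1,\qquad\zeta=1-(0.65\nu)^{-1/2}\in(0,1).$$

Hence $-\nu T'=0.65z\,\zeta(1-\zeta)$, and $T\le1-u$ for $u=0.45+0.65\zeta^2$. It follows that $\hat F'(T)\le(2.3-u)/u^2\le1.85/u^2$, and

$$\nu J'\ge1-\frac{1.2025\,\zeta(1-\zeta)}{0.2025+0.585\zeta^2}>0.$$

The last step holds because $1.7875\zeta^2-1.2025\zeta+0.2025$ has negative discriminant. As $J$ is continuous and has at most three smooth pieces, it is non-decreasing. □

**Proposition 7.** *For every feasible point of (4) and every set $e$ in it, $\Pr[S\cap e\ne\emptyset]\ge\frac16+\frac23z_e$.*

**Proof.** We must show that (5) is at least $L(z)$.

Suppose first that $z\le0.16$. Missing $e$ implies missing two fixed members $i,j$ of $e$. For this pair, $\det N\ge d_id_j(1-r_ir_j)$. Since $r_i,r_j\le0.4$ and $r(x)^2\le1.06x$,

$$-\ln(1-r_ir_j)\le1.2r_ir_j\le x_i+x_j.$$

By Proposition 3(a), expression (5) for the pair is at least $2L(0)>0.729>L(0.16)\ge L(z)$.

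Now let $z>0.16$ and $\nu=n(1+\eta)$. By Propositions 5 and 3(b), expression (5) is at least

$$\Omega+6.4z+\hat F(T_0(n))-9T_0(n),$$

where

$$\Omega=0.07m+\sum_i(1-\tau_i)h_i+\big[J(\nu)-J(n)\big]-\big[\hat F(T_0(n))-\hat F(T(n))\big].$$

The function $\hat F(t)-9t$ is non-increasing and $T_0(n)\le a(z)$. By Proposition 3(c), it therefore suffices to prove $\Omega\ge0.122$. The second and third terms of $\Omega$ are non-negative, and the last bracket vanishes when $n\le7/3$.

*Case 1: $n>7/3$.* Here $9T_0(n)\le4.875$. Consider the ranges $(7/3,3]$, $(3,4]$, $(4,5]$ and $(5,\infty)$ for $n$. By Proposition 6, the last bracket is at most $4.875(1-1/\theta_1(j))^2$ with $j=3,4,5,10$, respectively. These numbers are below $0.024$, $0.085$, $0.138$ and $0.227$. On the same ranges, $0.07m\ge0.07n$ is at least $0.163$, $0.21$, $0.28$ and $0.35$. Every difference exceeds $0.122$.

*Case 2: $n\le7/3$ and $m\ge1.8$.* Then $\Omega\ge0.07m\ge0.126$.

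*Case 3: $m<1.8$.* On $[1,1.8]$ we have $\theta^2<0.841$, so $J'\ge0.13$. If $\nu\ge1.8$, then

$$\Omega\ge0.07m+0.13(1.8-m)\ge0.126.$$

Otherwise $J(\nu)-J(n)\ge0.13n\eta\ge0.13\eta$. Proposition 3(d), with $|e|\ge2$ and $m\ge1$, then gives

$$\Omega\ge0.07m+\sum_i(1-\tau_i)(h_i+0.13r_i)\ge0.07m+0.052(2-m)\ge0.122.\qquad\square$$

**Theorem 1.** *For every $\epsilon\in(0,1)$ and every instance, Algorithm 1 has expected profit at least $\bar\phi+(2/3-\epsilon)\Delta$. Under (1), this is at least $(2/3-\epsilon)\phi^*$.*

**Proof.** The point found in Step 3 has value $P\ge\phi^*-\delta\Delta$. Propositions 4 and 7 give

$$\mathbb E[\psi_K(S)]\ge\tfrac23P+\tfrac16\big(\psi_K(\emptyset)+\psi_K(U)\big).\tag{6}$$

Since $\psi_K\ge\psi$, the right side is at least $\bar\phi+\frac23\Delta-\delta\Delta$. By Proposition 2, Step 6 loses at most $10\delta\Delta$ more. Finally, $\bar\phi+(2/3-\epsilon)\Delta=(2/3-\epsilon)\phi^*+(1/3+\epsilon)\bar\phi$. □

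### 4.3 An Algorithm with the Optimal Ratio

Condition (1) is global, but it can be spread over local terms. Let $\Gamma_K$ consist of the following payoffs on Boolean variables, for $1\le j\le K$:

$$1,\qquad y_1\vee\dots\vee y_j,\qquad(y_1\vee\dots\vee y_j)-y_0,\qquad\tfrac12-y_0.$$

For each payoff, the values at the all-zero and all-one assignments have a non-negative sum.

An *instance* $I$ of $\Gamma_K$ is a convex combination of payoffs applied to tuples of variables, and $\operatorname{opt}(I)$ is its maximum. The *basic SDP* chooses $x$ and $Q\succeq xx^\top$. For each tuple it also chooses a distribution on assignments to that tuple, with first and second moments given by $x$ and $Q$. Its value $\operatorname{sdp}(I)$ is the largest resulting expected payoff. Define

$$\alpha^*=\inf\Big\{\frac{\operatorname{opt}(I)}{\operatorname{sdp}(I)}:\ K\ge2,\ I\text{ an instance of }\Gamma_K,\ \operatorname{sdp}(I)>0\Big\}.$$

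We use two published results. Both hold for every fixed finite family of Boolean payoffs with values in $[-1,1]$, and every fixed $\delta>0$.

- **(R1)** (Raghavendra and Steurer [23].) Given $I$, a polynomial-time algorithm finds an assignment of expected value at least $\inf\{\operatorname{opt}(I'):\operatorname{sdp}(I')\ge\operatorname{sdp}(I)-\delta\}-\delta$.
- **(R2)** (Raghavendra [22].) Assume the UGC, and fix an instance $I_0$ with $\operatorname{sdp}(I_0)>\operatorname{opt}(I_0)+2\delta$. It is NP-hard to distinguish instances with $\operatorname{opt}\ge\operatorname{sdp}(I_0)-\delta$ from instances with $\operatorname{opt}\le\operatorname{opt}(I_0)+\delta$.

**Theorem 2.** *We have $\alpha^*\ge2/3$. For every fixed $\epsilon\in(0,1)$, a randomized polynomial-time algorithm with oracle access to $\phi$ has expected profit at least $(\alpha^*-\epsilon)\phi^*$ on every instance satisfying (1).*

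**Proof.** Take a basic SDP solution of an instance $I$. For a disjunction on a set $e$ of at least two distinct variables, let $M_e$ be the local expectation of $y_ey_e^\top/\sum_{i\in e}y_i$, read as 0 when $y_e=0$. This satisfies the constraints of (4), and $z_e$ is the local probability of the disjunction. Disjunctions of one variable are linear terms, which Proposition 4 handles exactly. As in (6), rounding gives at least $\frac23\operatorname{sdp}(I)$ plus one sixth of the sum of the all-zero and all-one values. That sum is non-negative, so $\alpha^*\ge2/3$.

For the algorithm, prune and compute $\psi_K$ with $\delta=\epsilon/30$. If $W=\gamma(U)=0$, then $A^*$ is optimal. Otherwise $0<\Delta\le\phi^*$. Put

$$W'=\sum_{|e|\le K}w_e,\qquad p=\psi_K(\emptyset)=\phi(A^*)+W-W'\ge0.$$

Condition (1) and $\psi_K\ge\psi$ give $\gamma(U)\le W'+2p$.

Greedily match an amount $\min\{\gamma(U),W'\}$ of cost with an equal amount of set weight, using payoffs $(y_1\vee\dots\vee y_j)-y_0$. Represent unmatched set weight by disjunctions. Represent unmatched cost, which is at most $2p$, by payoffs $\frac12-y_0$. These use at most $p$ of the constant term, and the payoff 1 supplies the rest. Thus $\psi_K=Z\cdot I$ for a polynomial-size instance $I$ of $\Gamma_K$, where

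$$0<Z\le W'+2p\le2W+2\phi(A^*)\le10\phi^*.$$

Now $\operatorname{sdp}(I)\ge\phi^*/Z>\delta$. By (R1) we find $S$ with

$$\mathbb E[\psi_K(S)]\ge Z\big(\alpha^*(\phi^*/Z-\delta)-\delta\big)\ge(\alpha^*-20\delta)\phi^*.$$

By Proposition 2, returning $A^*\cup S\cup S_\delta$ loses at most $10\delta\phi^*$ more. □

### 4.4 Generality and Time Complexity

The algorithms use no property of the diffusion model other than (2). Submodularity alone would not suffice. The hard functions of [12] are non-negative, so they satisfy (1), and each is a monotone submodular function minus a sufficiently large modular cost.

Program (4) is bounded and has an explicit strictly feasible point: average the integral points over all $S\subseteq U$, and scale each $M_e$ by 0.9. Standard methods therefore solve it to the required accuracy. As usual, we ignore the arbitrarily small errors of finite-precision sampling. Algorithm 1 takes $|V|^{O(K)}$ operations, with $K=O(\epsilon^{-1}\log\epsilon^{-1})$.

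The benefit may instead be given by a list of reverse reachable sets, as in the experiments of [26]. Then (3) is explicit and truncation is unnecessary, because Proposition 7 does not depend on $|e|$. Theorem 1 then holds for the profit defined by the list, in time polynomial in its size and $\log(1/\epsilon)$. The algorithm of Theorem 2 inherits a very large dependence on $\epsilon$ from (R1), and its purpose is to identify the threshold.

## 5 Analysis of Upper Bounds

### 5.1 Matching Hardness

A proof of the UGC [18] has been announced [20]. We keep it as an explicit hypothesis.

**Theorem 3.** *Assume the UGC. For every $\epsilon>0$, it is NP-hard to approximate $\phi^*$ within a factor $\alpha^*+\epsilon$ on instances satisfying (1). This holds for the IC model on bipartite networks with all propagation probabilities equal to 1.*

**Proof.** By Theorem 4 below, $\alpha^*<1$, so we may assume $\alpha^*+\epsilon<1$. Choose $K$ and $I_0$ with $\operatorname{sdp}(I_0)>0$ and $\operatorname{opt}(I_0)/\operatorname{sdp}(I_0)<\alpha^*+\epsilon$. By (R2) with small $\delta$, approximating instances of $\Gamma_K$ within $\alpha^*+\epsilon$ is NP-hard.

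Such an instance, on a variable set $Y$, has the form

$$I(S)=p+\sum_ew_e\mathbf 1[S\cap e\ne\emptyset]-\gamma(S),$$

with $p,w_e,\gamma_v\ge0$ and $I(\emptyset)+I(Y)\ge0$. Build a network with three kinds of nodes:

- each $v\in Y$, with benefit 0 and cost $\gamma_v$;
- a node for each $e$, with benefit $w_e$, cost $w_e+1$, and an incoming edge of probability 1 from every $v\in e$;
- an isolated node $o$, with benefit $p$ and cost 0.

Nodes of the second kind always have negative marginal profit, and $\phi(S\cup\{o\})=I(S)$ for $S\subseteq Y$. Hence $\phi^*=\operatorname{opt}(I)$.

It remains to verify (1). We have $B_1\subseteq Y\cup\{o\}$. By submodularity, removing a node outside $B_1$ always increases profit, so $\phi(B^*)\ge\phi(B_1)\ge I(Y)$. Likewise, adding a node of $A_1$ always increases profit, and $o\in A_1$ if $p>0$. So $\phi(A^*)\ge\phi(A_1)\ge p=I(\emptyset)$. □

### 5.2 An Explicit Bound

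**Theorem 4.** $\alpha^*\le\frac98\,4^{-1/3}<0.7088$.

**Proof.** On $k$ variables, average the payoff $(y_1\vee y_2\vee y_3\vee y_4)-y_0$ over all tuples of five distinct variables. An assignment with a fraction $\lambda$ of zeros has value $\lambda-\lambda^4+O(1/k)$. Thus $\operatorname{opt}\le\frac34 4^{-1/3}+O(1/k)$.

Let $x$ and $Q$ be the moments of independent Bernoulli variables with mean 1/3. On each tuple, let $(y_1,\dots,y_4)$ be each unit vector with probability 2/9 and the all-one vector with probability 1/9. Let $y_0$ be independent with mean 1/3. Every variable has mean 1/3 and every product of two distinct variables has mean 1/9, so this distribution agrees with $x$ and $Q$. The disjunction always holds, so $\operatorname{sdp}\ge2/3$. Letting $k\to\infty$ proves the bound. □

## 6 Conclusion

Under the condition of Tang, Tang and Yuan, the approximation ratio for profit maximization in live-edge models rises from 1/2 to $\alpha^*-\epsilon$, where $2/3\le\alpha^*<0.7088$. Under the UGC, exceeding $\alpha^*$ by any constant is NP-hard. The numerical value of $\alpha^*$ remains open, as does the question of whether the Linear Threshold model alone admits a larger ratio. We have not evaluated the algorithms experimentally.

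## References

[1] A. Ageev and M. Sviridenko, "An 0.828-approximation algorithm for the uncapacitated facility location problem," *Discrete Appl. Math.*, vol. 93, 1999.

[2] P. Austrin, S. Benabbas, and K. Georgiou, "Better balance by being biased: A 0.8776-approximation for Max Bisection," in *Proc. SODA*, 2013.

[3] P. Austrin and E. Mossel, "Approximation resistant predicates from pairwise independence," *Comput. Complexity*, vol. 18, 2009.

[4] K. Bodek and M. Feldman, "Maximizing sums of non-monotone submodular and linear functions: Understanding the unconstrained case," arXiv:2204.03412, 2022.

[5] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," in *Proc. SODA*, 2014.

[6] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz, "A tight linear time (1/2)-approximation for unconstrained submodular maximization," in *Proc. FOCS*, 2012.

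[7] D. Chakrabarty and Z. Huang, "Testing coverage functions," in *Proc. ICALP*, 2012.

[8] Y. Chen and A. Kuhnle, "Curvature beyond positivity: Greedy guarantees for arbitrary submodular functions," arXiv:2605.07902, 2026.

[9] B. Deng, "A 5/6-approximation algorithm for general weighted MAX-SAT," arXiv:2612.14603, 2026.

[10] U. Feige, N. Immorlica, V. Mirrokni, and H. Nazerzadeh, "PASS approximation: A framework for analyzing and designing heuristics," *Algorithmica*, vol. 66, 2013.

[11] U. Feige and M. Langberg, "The RPR² rounding technique for semidefinite programs," *J. Algorithms*, vol. 60, 2006.

[12] U. Feige, V. Mirrokni, and J. Vondrák, "Maximizing non-monotone submodular functions," *SIAM J. Comput.*, vol. 40, 2011.

[13] Y. Filmus, R. Schwartz, and A. Smal, "Separating coverage and submodular: Maximization subject to a cardinality constraint," arXiv:2411.05553, 2024.

[14] M. Goemans and D. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, vol. 42, 1995.

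[15] C. Harshaw, M. Feldman, J. Ward, and A. Karbasi, "Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications," in *Proc. ICML*, 2019.

[16] T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang, and X. Xiao, "Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization," *Proc. VLDB Endowment*, vol. 14, 2021.

[17] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. KDD*, 2003.

[18] S. Khot, "On the power of unique 2-prover 1-round games," in *Proc. STOC*, 2002.

[19] W. Lu and L. V. S. Lakshmanan, "Profit maximization over social networks," in *Proc. ICDM*, 2012.

[20] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, 2026.

[21] B. Qi, "On maximizing sums of non-monotone submodular and linear functions," arXiv:2205.15874, 2022.

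[22] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" in *Proc. STOC*, 2008.

[23] P. Raghavendra and D. Steurer, "How to round any CSP," in *Proc. FOCS*, 2009.

[24] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[25] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Math. Oper. Res.*, vol. 42, 2017.

[26] J. Tang, X. Tang, and J. Yuan, "Profit maximization for viral marketing in online social networks: Algorithms and analysis," *IEEE Trans. Knowl. Data Eng.*, vol. 30, no. 6, 2018.
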